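# Optimal Averaging Windows for Parametric Estimation of Gaussian Diffusions: Exact Limits for Fixed and Sequential Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a stationary Ornstein-Uhlenbeck process with unknown drift coefficient $\gamma$ and diffusion coefficient $\sigma^2$. It is observed through $N$ noise-free averages over arbitrary, possibly overlapping, windows in a time interval of length $T$, where $T/N\to\Delta\in(0,\infty]$. We compute the exact local asymptotic minimax risk for $\gamma$, first for windows fixed in advance, and then for windows which may depend on the preceding observations. For finite $\Delta$, regular sub-sampling of a suitable moving average comes arbitrarily close to the first bound, and is strictly more accurate than direct observation with the same step. The second bound is strictly smaller than the first, and is attained with a single data-dependent window. For $\Delta=\infty$ the two mean square errors are $2\gamma^2/N$ and $\gamma^2/N$, against about $6.18\,\gamma^2/N$ for the best equally spaced direct observations. The windows are tuned to a nominal parameter value, which a pilot sample can replace in the sequential case. When time is unlimited, we also determine both risks for smooth stationary Gaussian models with bounded spectral scores. Their ratio is exactly 2 whenever the amplitude is an unknown nuisance parameter.

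## 1 Introduction

Reduced stochastic models are often fitted to time averages of a signal, because sensors and simulation codes average before they store. The accuracy of the fit then depends on the averaging window, on the length $T$ of the record, and on the number $N$ of values which are kept.

Azencott, Beri and Timofeyev [2] analyzed this situation for an Ornstein-Uhlenbeck (OU) process $X_t$, averaged over a sliding box of width $\varepsilon$ and sub-sampled with step $\Delta$. They gave conditions on $(\varepsilon,\Delta,N)$ under which the usual estimators of $\gamma$ and $\sigma^2$ are as accurate as with $N$ direct observations $X_{n\Delta}$. Non-Gaussian processes, with $N$ treated as the observational cost, were studied in [3], and adjacent box windows in [7]. For multiscale data, sub-sampling [11], filtering [1] and data-driven time steps [10] have been used to remove the bias.

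In this paper we ask how accurate $N$ window averages can possibly be. The windows are arbitrary. In [2] a scheme is called adaptive when $\Delta$ and $N$ depend on $\varepsilon$. We allow much more: in a *sequential* scheme, each window may depend on all the values already observed.

Assume that $T/N\to\Delta\in(0,\infty]$. Put $\alpha(x)=\big(1+(\pi x/\gamma\Delta)^2\big)^{-1}$, with $\alpha\equiv1$ if $\Delta=\infty$, and
$$
J_{\rm fix}=2\min_{0\le c\le1}\int_0^1\max\{c^2,(\alpha-c)_+^2\}\,dx,\qquad
J_{\rm seq}=2\min_{0\le c\le1}\int_0^1\big[c^2+(\alpha-c)_+^2\big]\,dx. \tag{1}
$$
We prove that, with $\sigma$ unknown, the local minimax mean square error for $\gamma$ is asymptotically $\gamma^2/(NJ_{\rm fix})$ for fixed windows and $\gamma^2/(NJ_{\rm seq})$ for sequential windows. The estimator of [2] based on direct observations has the constant $J_{\rm dir}=(\gamma\Delta)^2/(e^{2\gamma\Delta}-1)$, and for every finite $\Delta$,
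$$
J_{\rm dir}<J_{\rm fix}<J_{\rm seq}\le 2J_{\rm fix}.
$$

The sequential gain may be unexpected, since conditional covariances of a Gaussian process do not depend on the observed values. Indeed, for linear reconstruction under a known Gaussian law, choosing a given number of observations sequentially does not help [14]. The gain has a simple source. Let $G_k\sim\mathbf N(0,1+t)$ and $H_k\sim\mathbf N(0,1-t)$, $k\le n$, be independent. The $n$ sums $U_k=G_k+H_k$ carry no information on $t$. But one further *linear* observation,
$$
\sum_k U_k\,(G_k-H_k)=\sum_k(G_k^2-H_k^2),
$$
recovers the score at $t=0$ of all $2n$ variables. Our main tool is an exact formula for the Fisher information of an arbitrary sequential scheme. It shows that no number of further rounds of adaptation can improve on this device to leading order.

The closest earlier results concern fixed observations. The best fixed linear observables are generalized Karhunen-Loève coordinates, as shown by Kadota and Shepp [8] for discrimination and by Tegmark, Taylor and Heavens [13] for a covariance parameter. Our fixed bound evaluates their principle in the presence of a nuisance parameter. Optimal point designs for the OU process are studied in [15]. We borrow the use of an aliasing-free frequency band from sub-Nyquist sampling [9], and the duality argument of Section 9 from Elfving [5]. Rates for covariance estimation from compressed independent vectors are obtained in [4] for random projections, and in [12] for adaptive sensing of an eigenvector. To our knowledge, the sequential information formula and the exact sequential risks are new.

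The main results are Theorems 1 and 2. Section 2 defines the schemes and Section 3 computes their information. For the OU process, Section 4 gives the lower bounds, Sections 5 and 6 construct the estimators, and Section 7 collects the results. Section 8 gives numerical values. Section 9 treats general stationary Gaussian processes.

## 2 Fixed and Sequential Sampling Schemes

Let $X_t$ be a centered stationary Gaussian process with continuous paths and positive spectral density $f_\theta$, so that $E[X_tX_{t+h}]=\frac1{2\pi}\int e^{i\omega h}f_\theta(\omega)\,d\omega$. For the OU process $dX_t=-\gamma X_t\,dt+\sigma\,dW_t$ we have
$$
\theta=(\gamma,\sigma),\qquad f_\theta(\omega)=\frac{\sigma^2}{\gamma^2+\omega^2}.
$$
A *window* is a finite signed measure $\mu$ with compact support. It produces the observation $\mu(X)=\int X_t\,\mu(dt)$. Point values and the box averages of [2] are special cases. The covariance
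$$
\langle\mu,\nu\rangle_\theta=E_\theta[\mu(X)\nu(X)]=\frac1{2\pi}\int \hat\mu\,\overline{\hat\nu}\,f_\theta\,d\omega
$$
is a positive definite inner product on windows.

**Definition 1** A *sequential scheme* of size $N$ on $[0,T]$ observes $U_n=\mu_n(X)$, $n=1,\dots,N$, where $\mu_n$ is supported in $[0,T]$ and depends measurably on $U_1,\dots,U_{n-1}$. The scheme is *fixed* if no window depends on the observations.

**Definition 2** Fix a nominal value $\theta_0$ and let $\Theta_N=\{|\theta-\theta_0|\le N^{-1/3}\}$. The *local risk* of an estimator $\hat\gamma(U_1,\dots,U_N)$ is
$$
\sup_{\theta\in\Theta_N}N\,E_\theta(\hat\gamma-\gamma)^2 .
$$
Its infimum over all estimators and all fixed schemes is $R_{\rm fix}(N,T)$. Its infimum over all estimators and all sequential schemes is $R_{\rm seq}(N,T)$. Schemes and estimators may depend on $\theta_0$.

We use the van Trees inequality [6] with a squared cosine prior, in the following form. Suppose that the data have a positive density which is $C^1$ in a real parameter $t$. Suppose also that, on an interval of length $\ell$, the score is centered and the Fisher information is at most $I_*$. Then every estimator satisfies, on that interval,
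$$
\sup_tE_t(\hat t-t)^2\ge\big(I_*+4\pi^2/\ell^2\big)^{-1}. \tag{2}
$$

## 3 Fisher Information of a Sequential Scheme

Consider a curve $\theta(t)$ along which $\log f$ is $C^1$ in $t$, with derivative bounded uniformly in $\omega$ and locally in $t$. Fix $t$, and let $\mathcal H$ be the completion of the space of admissible windows for $\langle\cdot,\cdot\rangle_{\theta(t)}$. The formula
$$
\langle\mu,A\nu\rangle=\frac{d}{dt}\langle\mu,\nu\rangle_{\theta(t)}=\frac1{2\pi}\int\hat\mu\,\overline{\hat\nu}\,(\partial_t\log f)\,f\,d\omega
$$
defines a self-adjoint operator $A$ on $\mathcal H$. Its spectrum lies between the essential infimum and supremum of $\partial_t\log f$.

For lower bounds we may assume that the windows of a scheme are always linearly independent. Indeed, a window in the span of its predecessors returns a known value, and can be replaced by a point mass outside that span without losing anything.

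**Proposition 1 (Information Formula)** *Let $P$ be the random orthogonal projection onto the span of $\mu_1,\dots,\mu_N$, and $Q=1-P$. Let $v_1,\dots,v_N$ be the Gram-Schmidt orthonormalization of the windows, and $\xi_n=v_n(X)$. The score of a sequential scheme is centered, and its Fisher information is*
$$
I=\frac12E\,\|A-QAQ\|_{HS}^2-E\,\Big\|QA\sum_{n=1}^N\xi_nv_n\Big\|^2 . \tag{3}
$$
*For a fixed scheme, $I=\frac12\|PAP\|_{HS}^2$.*

*Proof.* By induction on $n$, the law of $X$ given $U_1=u_1,\dots,U_n=u_n$ is the Gaussian law obtained by conditioning on these values as if the corresponding windows had been fixed. Hence $\xi_n$ is standard Gaussian and independent of $U_1,\dots,U_{n-1}$, while $v_n$ is a function of these variables.

Multiplying the conditional densities, we see that the density of $U$ at $u$ is the centered Gaussian density whose covariance is the Gram matrix of $\mu_1(u),\dots,\mu_N(u)$. For given $u$ these windows do not depend on $t$. With $a_{ij}=\langle v_i,Av_j\rangle$, the score is therefore
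$$
\frac12\sum_{i,j}a_{ij}(\xi_i\xi_j-\delta_{ij})=\sum_{n}\Big[y_n\xi_n+\tfrac12a_{nn}(\xi_n^2-1)\Big],\qquad y_n=\sum_{i<n}a_{in}\xi_i .
$$
The terms on the right are martingale differences. Thus the score is centered and
$$
I=E\sum_n\big(y_n^2+\tfrac12a_{nn}^2\big). \tag{4}
$$
For a fixed scheme the $a_{ij}$ are constants, and (4) equals $\frac12\sum a_{ij}^2$.

In general, let $Q_n$ be the projection onto the orthogonal complement of $v_1,\dots,v_n$. Put $z_n=Q_nA\sum_{i\le n}\xi_iv_i$ and $z_0=0$. Then $y_n=\langle v_n,z_{n-1}\rangle$, and
$$
z_n=(z_{n-1}-y_nv_n)+\xi_n\,Q_nAv_n .
$$
On the right, everything except $\xi_n$ is determined by $U_1,\dots,U_{n-1}$. Consequently
$$
E\|z_n\|^2=E\|z_{n-1}\|^2-Ey_n^2+E\|Q_nAv_n\|^2 .
$$
Summing over $n$ and using (4) gives
$$
I+E\|z_N\|^2=E\sum_n\Big(\|QAv_n\|^2+\sum_{j>n}a_{nj}^2+\tfrac12a_{nn}^2\Big)=E\Big(\|QAP\|_{HS}^2+\tfrac12\|PAP\|_{HS}^2\Big).
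$$
This is (3), because $A-QAQ=PAP+PAQ+QAP$. □

Write $\lambda_j(A)=\sup_{\dim V=j}\ \min_{v\in V,\|v\|=1}\langle v,Av\rangle$ for the $j$-th max-min value of $A$.

**Proposition 2 (Information Bound)** *Every sequential scheme of size $N$ satisfies*
$$
I\le\frac12\sum_{j=1}^N\Big[\lambda_j(A)_+^2+\lambda_j(-A)_+^2\Big]. \tag{5}
$$

*Proof.* The operator $B=A-QAQ$ is self-adjoint of finite rank, and $QBQ=0$. Its quadratic form thus vanishes on a subspace of codimension $N$. Hence $B$ has at most $N$ positive and at most $N$ negative eigenvalues. The identity $QBQ=0$ also gives $\|B\|_{HS}^2=\operatorname{tr}(AB)$.

Let $\beta_1\ge\beta_2\ge\dots$ be the positive eigenvalues of $B$, with orthonormal eigenvectors $e_j$. The $j$-th eigenvalue of any compression of $A$ is at most $\lambda_j(A)$. So $\sum_{j\le k}\langle e_j,Ae_j\rangle\le\sum_{j\le k}\lambda_j(A)$ for each $k$, and summation by parts gives
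$$
\sum_j\beta_j\langle e_j,Ae_j\rangle\le\sum_j\beta_j\,\lambda_j(A)_+ .
$$
The same argument applies to $-B$ and $-A$. By the Cauchy-Schwarz inequality,
$$
\|B\|_{HS}^2=\operatorname{tr}(AB)\le\|B\|_{HS}\Big(\sum_{j\le N}\big[\lambda_j(A)_+^2+\lambda_j(-A)_+^2\big]\Big)^{1/2}.
$$
Substitution in (3) proves (5). □

Thus a fixed scheme can collect $N$ eigenvalues of $A$ in all, whereas a sequential scheme can collect at most $N$ *of each sign*. The next lemma makes this achievable, up to one observation.

**Lemma 1** *For any windows $\nu_k,\nu_k'$, the variable*
$$
D=\sum_{k=1}^n\big[\nu_k(X)^2-\nu_k'(X)^2\big]
$$
*can be obtained from $n$ fixed windows followed by one data-dependent window. If all $\nu_k,\nu_k'$ have bounded densities on $[0,T]$, then with one more fixed observation all the windows can be taken to be probability densities.*

*Proof.* Observe $U_k=(\nu_k+\nu_k')(X)$ for $k\le n$. The window $\sum_kU_k(\nu_k-\nu_k')$ then returns $D$.

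For the second assertion, first observe $T^{-1}\int_0^TX_t\,dt$. A bounded density $w$ can then be replaced by $w+1+\|w\|_\infty$ on $[0,T]$, normalized to have mass one. The original observation is recovered by rescaling and subtraction. □

## 4 Lower Bounds for the Ornstein-Uhlenbeck Process

In Sections 4–8, $X_t$ is the OU process, $\theta_0=(\gamma_0,\sigma_0)$, and $T/N\to\Delta\in(0,\infty]$. We put
$$
a_\gamma(\omega)=\frac{\gamma^2}{\gamma^2+\omega^2}.
$$
The function $\alpha(x)=a_{\gamma_0}(\pi x/\Delta)$ and the constants $J$ are evaluated at $\gamma_0$.

**Lemma 2** *Let $q\in(0,\frac12]$ solve $\alpha(q)=2\int_0^q\alpha$, and put $c_f=\int_0^q\alpha$. Let $c_s\in(0,1)$ solve $c_s=\int_0^1(\alpha-c_s)_+$. Then $c_f$ and $c_s$ attain the minima in (1), and*
$$
\begin{aligned}
\tfrac12J_{\rm fix}&=\int_0^q(\alpha-c_f)^2+(1-q)c_f^2=\int_0^q(\alpha-c_f)\,\alpha,\\
\tfrac12J_{\rm seq}&=\int_0^1(\alpha-c_s)_+^2+c_s^2=\int_0^1(\alpha-c_s)_+\,\alpha .
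\end{aligned}\tag{6}
$$
*Moreover $0<J_{\rm fix}<J_{\rm seq}\le2J_{\rm fix}$.*

*Proof.* Both equations have unique solutions by monotonicity. The first integral in (1) is at least $\int_0^q(\alpha-c)^2+(1-q)c^2$, and this quadratic is minimal at $c=c_f$. There equality holds, since $\alpha\ge2c_f$ on $[0,q]$ and $\alpha\le 2c_f$ on $[q,1]$. The second integral is convex in $c$, with zero derivative at $c_s$. The last expressions in (6) follow from the equations for $c_f$ and $c_s$.

Finally, the second integrand in (1) lies between the first and twice the first. At $c=c_s$ it is strictly larger than the first near $x=0$. □

Define an operator $K$ on $\mathcal H$ by $\langle\mu,K\nu\rangle=\frac1{2\pi}\int\hat\mu\,\overline{\hat\nu}\,a_\gamma f_\theta\,d\omega$. Clearly $0\le K\le1$.

**Proposition 3 (Spectrum of $K$)** *For windows on $[0,T]$ and $j\ge3$, we have $\lambda_j(K)\le a_\gamma\big((j-2)\pi/T\big)$.*

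*Proof.* To a window $\mu$ associate $u=\mu*e^{-\gamma|\cdot|}/(2\gamma)$, so that $\hat u=\hat\mu/(\gamma^2+\omega^2)$. By Plancherel's formula,
$$
\langle\mu,\mu\rangle=\sigma^2\int_{\mathbb R}(\gamma^2u^2+u'^2),\qquad\langle\mu,K\mu\rangle=\sigma^2\gamma^2\int_{\mathbb R}u^2 .
$$
This embeds $\mathcal H$ in the Sobolev space $H^1(\mathbb R)$. Every $u$ in the image equals $u(0)e^{\gamma t}$ for $t\le0$, and $u(T)e^{-\gamma(t-T)}$ for $t\ge T$.

A subspace of dimension $j$ contains some $u\ne0$ satisfying the $j-1$ conditions
$$
u(0)=u(T)=0,\qquad\int_0^Tu(t)\sin(k\pi t/T)\,dt=0\quad(1\le k\le j-3).
$$
This $u$ vanishes outside $[0,T]$. Its sine expansion gives $\int u'^2\ge((j-2)\pi/T)^2\int u^2$, which proves the claim. □

**Proposition 4 (Lower Bounds)** *We have*
$$
\liminf R_{\rm fix}(N,T)\ge\gamma_0^2/J_{\rm fix},\qquad\liminf R_{\rm seq}(N,T)\ge\gamma_0^2/J_{\rm seq}.
$$

*Proof.* For $c\in[0,1]$, consider the curve $\sigma=\sigma_0(\gamma/\gamma_0)^c$, parametrized by $\gamma$. It stays in $\Theta_N$ for $\gamma$ in an interval whose length is proportional to $N^{-1/3}$. Along this curve $A=(2/\gamma)(c-K)$.

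For a sequential scheme, (5) and $K\ge0$ give
$$
I\le\frac2{\gamma^2}\sum_{j\le N}\big[c^2+(\lambda_j(K)-c)_+^2\big]. \tag{7}
$$
For a fixed scheme, the eigenvalues $b_j$ of $PKP$ on the range of $P$ satisfy $0\le b_j\le\lambda_j(K)$. Hence
$$
I=\frac2{\gamma^2}\sum_{j\le N}(b_j-c)^2\le\frac2{\gamma^2}\sum_{j\le N}\max\{c^2,(\lambda_j(K)-c)_+^2\}.
$$
By Proposition 3, these sums divided by $N$ are bounded, up to $o(1)$, by Riemann sums of the integrals in (1). Take $c=c_s$ or $c=c_f$. We obtain $I\le N(J+o(1))/\gamma_0^2$ with the corresponding $J$, uniformly over the schemes and over the interval. The additional term in (2) is $O(N^{2/3})$, and the result follows. □

## 5 Estimators Based on Sine Windows

Let $\omega_k=k\pi/T$, $\alpha_k=a_{\gamma_0}(\omega_k)$, and
$$
Z_k=\sqrt{\frac{2}{Tf_{\theta_0}(\omega_k)}}\int_0^TX_t\sin(\omega_kt)\,dt .
$$
We check in the Appendix that
$$
Z_k=\sqrt{\rho(\omega_k)}\,(\zeta_k+\eta_k),\qquad|\eta_k|\le\sqrt{2/T}\,(|X_0|+|X_T|)/\sigma . \tag{8}
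$$
Here $\rho=f_\theta/f_{\theta_0}$, and the $\zeta_k$ are independent standard Gaussian variables, independent of $(X_s)_{s\le0}$ and $X_T$. The $\eta_k$ are functions of $(X_0,X_T)$. Taylor's formula gives, uniformly in $\omega$ and in $\theta\in\Theta_N$,
$$
\rho(\omega)=1+2\,\frac{\sigma-\sigma_0}{\sigma_0}-2a_{\gamma_0}(\omega)\frac{\gamma-\gamma_0}{\gamma_0}+O(N^{-2/3}). \tag{9}
$$

We compare the energy at low and high frequencies by means of weights $d_k$. For $1\le k\le n$ they are defined as follows.

- **Fixed case:** $n=\lfloor qN\rfloor$, $n'=N-1-n$, and $d_k=\alpha_k-c_f$.
- **Sequential case:** $n=n'=N-2$, and $d_k=(\alpha_k-c_s)_+$.

In both cases, choose integers $L\ge N$ with $L/T\to\infty$, and set
$$
d_{L+1}=\dots=d_{L+n'}=-(d_1+\dots+d_n)/n' .
$$
All other weights are zero, so that $\sum d_k=0$. Define
$$
D=\sum_kd_kZ_k^2,\qquad M=\sum_kd_k\alpha_k,\qquad\hat\gamma=\gamma_0\Big(1-\frac D{2M}\Big). \tag{10}
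$$

**Proposition 5 (Risk of $\hat\gamma$)** *The estimator (10) can be computed from $N$ windows which are probability densities on $[0,T]$. In the fixed case none of them depends on the data, and the local risk tends to $\gamma_0^2/J_{\rm fix}$. In the sequential case only the last one depends on the data, and the local risk tends to $\gamma_0^2/J_{\rm seq}$.*

*Proof.* In the fixed case $D$ involves $N-1$ coefficients. One more observation makes the windows probability densities, as in Lemma 1. In the sequential case $D$ has at most $N-2$ positive and $N-2$ negative terms, and Lemma 1 applies directly.

The common high-frequency weight tends to $-c_f$ or $-c_s$, respectively, and $\alpha_k\to0$ uniformly for $k>L$. So the weights are bounded, and (6) gives
$$
\frac1N\sum_kd_k^2\to\frac J2,\qquad\frac MN\to\frac J2 . \tag{11}
$$
Writing $\rho_k=\rho(\omega_k)$, we have from (8)
$$
D=\sum d_k\rho_k+\sum d_k(\zeta_k^2-1)+\sum d_k(\rho_k-1)(\zeta_k^2-1)+\sum d_k\rho_k(2\zeta_k\eta_k+\eta_k^2).
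$$
By (9) and $\sum d_k=0$, the first sum is $-2M(\gamma-\gamma_0)/\gamma_0+O(N^{1/3})$. The third has $L_2$-norm $O(N^{1/6})$. The fourth has $L_2$-norm $O(\sqrt{N/T}+N/T)=O(1)$. Therefore, in $L_2$ and uniformly on $\Theta_N$,
$$
\hat\gamma-\gamma=-\frac{\gamma_0}{2M}\sum_kd_k(\zeta_k^2-1)+O(N^{-2/3}). \tag{12}
$$
The main term has variance $\gamma_0^2\sum d_k^2/(2M^2)$. By (11), this is equivalent to $\gamma_0^2/(NJ)$. □

## 6 Sub-sampling with an Optimized Sliding Window

The fixed bound can also be approached within the format of [2]: one sliding window, regular sub-sampling, and an estimator built from empirical covariances.

**Proposition 6 (Sliding Windows)** *Let $\Delta<\infty$ and $\delta>0$. There is a smooth, compactly supported probability density $w$, independent of $N$, with the following property. For the sample $(w*X)_{n\Delta}$, $1\le n\le N$, some affine function of finitely many empirical covariances has limiting local risk at most $\gamma_0^2/J_{\rm fix}+\delta$. Moreover $J_{\rm dir}<J_{\rm fix}$.*

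*Proof.* **Step 1: the risk for a given window.** Let $w\ne0$ be real, smooth and compactly supported. For $0<x<1$ and $j\in\mathbb Z$ put $\omega^{(j)}=\pi(x+2j)/\Delta$. The sampled sequence has covariances $r_l=\int_0^1G_\theta(x)\cos(\pi lx)\,dx$, where
$$
G_\theta(x)=\frac1\Delta\sum_{j}|\hat w(\omega^{(j)})|^2f_\theta(\omega^{(j)}).
$$
The function $G=G_{\theta_0}$ is bounded, and is positive almost everywhere since $\hat w$ is analytic. Let $b(x)\in[0,1]$ be the average of the numbers $a_{\gamma_0}(\omega^{(j)})$, weighted by the terms of this sum at $\theta_0$. Then $G_\theta/G$ has the expansion (9), with $b$ in place of $a_{\gamma_0}$.

Take a cosine polynomial $g=\sum g_l\cos(\pi lx)$ with $\int gG=0$. Put $D=\sum g_l\hat r_l$, where the $\hat r_l$ are the unbiased empirical covariances. Uniformly on $\Theta_N$,
$$
E_\theta D=-2\,\frac{\gamma-\gamma_0}{\gamma_0}\int gGb+O(N^{-2/3}),\qquad N\operatorname{Var}_\theta D\to2\int g^2G^2 .
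$$
The limit is Bartlett's formula. It follows from [2, Proposition 1] and Parseval's identity, and is uniform because the $r_l$ decay exponentially, uniformly near $\theta_0$.

When $\int gGb\neq0$, the local risk of $\gamma_0\big(1-D/(2\int gGb)\big)$ thus tends to
$$
\gamma_0^2\,\frac{\int(gG)^2}{2\left(\int gGb\right)^2}.
$$
The functions $gG$ are dense in $L_2(0,1)$, and their integrals can be made zero by subtracting a multiple of $G$. Letting $gG$ approach $b-\int b$, we bring the limiting risk arbitrarily close to $\gamma_0^2/(2\operatorname{Var}b)$. Here the variance is taken for $x$ uniform on $(0,1)$. It remains to bring $2\operatorname{Var}b$ close to $J_{\rm fix}$.

**Step 2: a signed window.** For a positive integer $j_0$, let $\Lambda$ be the set of $\omega$ such that
$$
|\omega|\Delta/\pi\in(0,q)\cup(2j_0+q,\,2j_0+1).
$$
For almost every $x$, exactly one $\omega^{(j)}$ lies in $\Lambda$. The choice $\hat w=1_\Lambda$ would give $b(x)=\alpha(x)$ for $x<q$, and $b(x)=\alpha(x+2j_0)$ for $x>q$. By (6), $2\operatorname{Var}b\to J_{\rm fix}$ as $j_0\to\infty$.

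Fix a large $j_0$. Approximate the inverse Fourier transform of $1_\Lambda$ in $L_2$ by real, smooth, compactly supported functions. Then $G$ and $Gb$ converge in $L_1(0,1)$, and the limit of $G$ is positive almost everywhere. Hence $b$ converges in measure. Since $0\le b\le1$, its variance converges too.

**Step 3: a positive window.** Fix such a function $w$. Let $\varphi\ge0$ be smooth, compactly supported and equal to 1 on $[-1,1]$. For large $\ell$, the function $w+\|w\|_\infty\varphi(\cdot/\ell)$ is nonnegative. The transform $\ell\hat\varphi(\ell\omega)$ tends to zero in $L_2$ outside every neighborhood of $\omega=0$. So $G$ and $Gb$ converge in $L_1(x_0,1)$ for each $x_0>0$, and $\operatorname{Var}b$ tends to its value for $w$. Normalizing the window leaves $b$ unchanged. This proves the first assertion.

**Step 4: direct observations.** For a point mass, $G$ is proportional to $|1-e^{-\tau}e^{i\pi x}|^{-2}$, where $\tau=\gamma_0\Delta$. Since $\gamma\,\partial_\gamma\log G_\theta=-2b$ at $\theta_0$, we find
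$$
b(x)=\text{const}+\tau\sum_{l\ge1}e^{-l\tau}\cos(\pi lx),\qquad2\operatorname{Var}b=\frac{\tau^2}{e^{2\tau}-1}=J_{\rm dir}.
$$
All the frequencies $\omega^{(j)}$ now have positive weight, so $0<b<\alpha$ on $(0,1)$. Hence $(b-c_f)^2<\max\{c_f^2,(\alpha-c_f)_+^2\}$ there, and integration gives $J_{\rm dir}<J_{\rm fix}$. □

## 7 Optimal Sampling of the Ornstein-Uhlenbeck Process

**Theorem 1 (Exact Risks for the Drift)** *Let $X_t$ be a stationary OU process with $\gamma$ and $\sigma$ unknown. Let $N\to\infty$ and $T/N\to\Delta\in(0,\infty]$. Then*
$$
R_{\rm fix}(N,T)\to\frac{\gamma_0^2}{J_{\rm fix}},\qquad R_{\rm seq}(N,T)\to\frac{\gamma_0^2}{J_{\rm seq}},\qquad J_{\rm fix}<J_{\rm seq}\le2J_{\rm fix}.
$$
*Both limits are attained with windows which are probability densities, and the second with a single data-dependent window.*

*For $\Delta<\infty$, both limits are strictly below the asymptotic variance $(e^{2\gamma_0\Delta}-1)/\Delta^2$ obtained from direct observations in [2, Proposition 2]. For $\Delta=\infty$ they equal $2\gamma_0^2$ and $\gamma_0^2$.*

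*Proof.* Combine Lemma 2 with Propositions 4, 5 and 6. For $\alpha\equiv1$ we have $q=c_f=c_s=\frac12$, so that $J_{\rm fix}=\frac12$ and $J_{\rm seq}=1$. □

A sequential scheme does not need the nominal value.

**Corollary 1 (Pilot Estimation)** *Under the assumptions of Theorem 1, there are sequential schemes and estimators, not depending on any nominal value, such that for every $(\gamma,\sigma)$,*
$$
\sqrt N(\hat\gamma-\gamma)\to\mathbf N(0,\gamma^2/J_{\rm seq})
$$
*in distribution, with $J_{\rm seq}$ evaluated at the true $\gamma$.*

*Proof.* Spend $\lceil N^{3/4}\rceil$ observations on point values with unit step at the start of the record. By [2, Proposition 2], they give an estimator $\tilde\theta$ with error $O_P(N^{-3/8})=o_P(N^{-1/3})$. Apply the sequential construction to the rest of the record and the remaining observations, with $\theta_0=\tilde\theta$.

The new variables $\zeta_k$ are independent of the pilot sample and of the two endpoint values. The remainder in (9) is locally uniform in $\theta_0$, and $c_s$ is continuous in $\gamma_0$. Hence (11) and (12) hold in probability. Lyapunov's central limit theorem, applied conditionally on the pilot sample, finishes the proof. □

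The same accuracy is available under the indirect observability of [2]. There the windows can only be applied to the smoothed process $Y_t^\varepsilon=\varepsilon^{-1}\int_{t-\varepsilon}^tX_s\,ds$.

**Corollary 2 (Indirect Observations)** *Suppose that $\varepsilon$ is unknown, with $0<\varepsilon\le\varepsilon_N$ for a known sequence satisfying $N\varepsilon_N^4\to0$. If all windows are applied to $Y^\varepsilon$ instead of $X$, the two limits of Theorem 1 are unchanged, uniformly in $\varepsilon$.*

*Proof.* A window for $Y^\varepsilon$ is a window for $X$ on an interval of length $T+\varepsilon$, so the lower bounds persist.

Let $\Omega$ be the highest frequency used in (10). Choose $L/T\to\infty$ so slowly that $N\Omega^4\varepsilon_N^4\to0$. Put $s_k(t)=\sin(\omega_kt)1_{[0,T]}(t)$. Applying $s_k$ to $Y^\varepsilon$ amounts to applying
$$
\frac{\sin(\omega_k\varepsilon/2)}{\omega_k\varepsilon/2}\,s_k+e_k
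$$
to the OU process $X_{t-\varepsilon/2}$. Here $e_k$ is supported within $\varepsilon/2$ of $\{0,T\}$, and $|e_k|\le2\omega_k\varepsilon$.

Each $Z_k$ therefore differs from its value for that OU process by $O(\Omega^2\varepsilon^2)$ in $L_4$. So $D$ changes by $O(N\Omega^2\varepsilon^2)=o(\sqrt N)$ in $L_2$, which does not affect the limiting risk. □

## 8 Numerical Values

The table gives $N$ times the asymptotic mean square error, in units of $\gamma^2$. The entries are $1/J_{\rm dir}$, $1/J_{\rm fix}$ and $1/J_{\rm seq}$, the last two computed from Lemma 2.

| $\gamma\Delta$ | $\pi/10$ | $\pi/4$ | $\pi/2$ | $\pi$ | $\infty$ |
|---|---|---|---|---|---|
| Direct observations | 8.86 | 6.18 | 8.97 | 54.2 | $\infty$ |
| Best fixed windows | 7.92 | 4.06 | 2.82 | 2.28 | 2 |
| Best sequential windows | 7.64 | 3.64 | 2.24 | 1.50 | 1 |

The first row has its minimum, about 6.18, at $\gamma\Delta\approx0.80$. A longer record harms equally spaced direct observations, but continues to help well-chosen averages.

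There is no gain at leading order when $\Delta\to0$. Taking $c=0$ in (7) and using Proposition 3, we find that every sequential scheme has information at most $T/(2\gamma)+4/\gamma^2$ on $\gamma$. By (3), its information on $\sigma^2$ is at most $N/(2\sigma^4)$. These bounds match the variances $2\gamma/(N\Delta)$ and $2\sigma^4/N$ of [2, Theorem 1].

## 9 General Stationary Gaussian Processes

We return to the setting of Section 2, with $\theta\in\mathbb R^p$. We assume that $\log f_\theta(\omega)$ is $C^2$ in $\theta$ near $\theta_0$, with first and second derivatives bounded uniformly in $\omega$ and $\theta$. This covers ratios of positive polynomials of fixed degrees with smoothly varying coefficients, such as arise for one coordinate of a multi-dimensional Gaussian diffusion.

The target is the first coordinate $\theta_1$, and the others are nuisance parameters. The windows may lie anywhere on the time axis. We write $R_{\rm fix}(N)$ and $R_{\rm seq}(N)$ for the corresponding risks.

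Let $s=\nabla_\theta\log f_\theta|_{\theta_0}$. For $h\in\mathbb R^p$, let $m_+(h)$ and $m_-(h)$ be the essential suprema of the positive and negative parts of $h\cdot s$. Define
$$
m_{\rm fix}=\inf_{h_1=1}\max\{m_+(h),m_-(h)\},\qquad m_{\rm seq}=\inf_{h_1=1}\sqrt{m_+(h)^2+m_-(h)^2}.
$$

**Theorem 2 (Exact Risks with Unlimited Time)** *Under these assumptions, if $m_{\rm fix}>0$, then*
$$
R_{\rm fix}(N)\to2/m_{\rm fix}^2,\qquad R_{\rm seq}(N)\to2/m_{\rm seq}^2 .
$$
*The second limit is unchanged if only the last window may depend on the data. The ratio of the two limits lies in $[1,2]$. It equals 2 whenever one nuisance parameter is a multiplicative constant in $f_\theta$.*

*Proof.* **Lower bounds.** Consider the line $\theta_0+th$ with $h_1=1$. Within $\Theta_N$ we have $-m_-(h)-o(1)\le A\le m_+(h)+o(1)$. Propositions 1 and 2 bound $I/N$ by
$$
\tfrac12\max\{m_+^2,m_-^2\}+o(1)\qquad\text{and}\qquad\tfrac12(m_+^2+m_-^2)+o(1),
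$$
respectively. Apply (2) and optimize over $h$.

**Choice of windows.** For a bounded, compactly supported function $w$ with $\langle w,w\rangle_{\theta_0}=1$, put $s(w)=\frac1{2\pi}\int s\,|\hat w|^2f_{\theta_0}$. Let $C$ be the convex hull of $0$ and all the vectors $s(w)$.

The transforms of bounded, compactly supported real functions are dense among the Hermitian-symmetric functions in $L_2(f_{\theta_0}d\omega)$. Indeed, if $\psi$ is orthogonal to all of them, the integrable function $\psi f_{\theta_0}$ has zero Fourier transform. Approximating indicators of symmetric sets, we see that the support function of $C$ is $m_+$.

Consider the vectors $t_+u_+-t_-u_-$, with $u_\pm\in C$ and $t_\pm\ge0$. Impose $t_++t_-\le1$ in the fixed case, and $t_+^2+t_-^2\le1$ in the sequential case. These vectors form a symmetric convex set, whose support function is $\max\{m_+,m_-\}$ or $(m_+^2+m_-^2)^{1/2}$, respectively.

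Let $m$ denote $m_{\rm fix}$ or $m_{\rm seq}$ accordingly. The support function is at least $m|h_1|$, so the closure of the set contains $(m,0,\dots,0)$. By symmetry, the origin is a relative interior point. Hence for $0<m'<m$ there is a finite representation
$$
(m',0,\dots,0)=t_+\sum_jx_j^+s(w_j^+)-t_-\sum_jx_j^-s(w_j^-),\qquad x_j^\pm\ge0,\quad\sum_jx_j^\pm\le1 .
$$

- **Fixed case:** take $\lfloor t_\pm x_j^\pm N\rfloor$ translates of $w_j^\pm$, each with weight $\pm1$. There are at most $N$ in all.
- **Sequential case:** take $\lfloor x_j^\pm(N-1)\rfloor$ translates of $w_j^\pm$, each with weight $\pm t_\pm$. There are at most $N-1$ of each sign.

**The estimator.** Call the resulting averages $Z_k$ and the weights $d_k$. In both cases $\sum d_k^2\le N$. The statistic $D=\sum d_k(Z_k^2-1)$ is available from $N$ observations, directly in the fixed case and by Lemma 1 in the sequential case.

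Place the translates so far apart that distinct $Z_k$ have covariance at most $1/N$ in absolute value, for all $\theta\in\Theta_N$. The Riemann-Lebesgue lemma allows this, since $\{f_\theta:\theta\in\Theta_N\}$ is compact in $L_1$. We have $\langle w,w\rangle_\theta=1+s(w)\cdot(\theta-\theta_0)+O(N^{-2/3})$. Therefore, uniformly on $\Theta_N$,
$$
E_\theta D=Nm'(\theta_1-\theta_{0,1})+O(N^{1/3}),\qquad\operatorname{Var}_\theta D=2\sum_{k,l}d_kd_l\operatorname{Cov}(Z_k,Z_l)^2\le2N+o(N).
$$
The estimator $\theta_{0,1}+D/(Nm')$ thus has local risk at most $2/m'^2+o(1)$. Let $m'\to m$.

**The ratio.** Clearly $m_{\rm fix}\le m_{\rm seq}\le\sqrt2\,m_{\rm fix}$. A multiplicative nuisance parameter allows any constant to be added to $h\cdot s$. The best constant in both infima makes $m_+=m_-$, and so $m_{\rm seq}=\sqrt2\,m_{\rm fix}$. □

For the OU process with $\sigma$ known, the score has constant sign. Theorem 2 then gives the limit $\gamma_0^2/2$ for both kinds of scheme. With unlimited time, the sequential gain is therefore entirely due to the unknown diffusion coefficient.

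## 10 Conclusions and further research

We have found the best local accuracy with which $N$ window averages determine the drift of an OU process, for every positive limit of the record length per observation. Direct observation, the benchmark of [2], is optimal to leading order when this limit is zero, and is not optimal otherwise. A well-chosen moving average improves on it, one data-dependent window improves on every fixed scheme, and further adaptation adds nothing at leading order.

Our optimal schemes use noise-free averages with freely designed windows, and the last window revisits the time interval covered by the others. The lower bounds still apply if only box windows are allowed, or if the windows must be disjoint and chronologically ordered. We do not know the exact constants under those restrictions. The proofs also rely on Gaussianity, and do not cover the additive triad model discussed in [2].

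## 11 Appendix: Sine Coefficients of the OU Process

On $[0,T]$ write $X_t=\bar X_t+B_t$, where
$$
\bar X_t=E[X_t\mid X_0,X_T]=\frac{X_0\sinh\gamma(T-t)+X_T\sinh\gamma t}{\sinh\gamma T}.
$$
By the Markov property, the Gaussian bridge $B$ is independent of $(X_s)_{s\le0}$ and $X_T$. Its covariance for $s\le t$ is
$$
\sigma^2\,\frac{\sinh\gamma s\,\sinh\gamma(T-t)}{\gamma\sinh\gamma T}.
$$
This is $\sigma^2$ times the Dirichlet Green function of $\gamma^2-d^2/dt^2$. The coefficients of $B$ in the basis $\sqrt{2/T}\sin(\omega_kt)$ are therefore independent, with variances $f_\theta(\omega_k)$. After normalization they are the $\zeta_k$.

Since $\bar X''=\gamma^2\bar X$, two integrations by parts give
$$
\int_0^T\bar X_t\sin(\omega_kt)\,dt=\frac{\omega_k\big(X_0-(-1)^kX_T\big)}{\gamma^2+\omega_k^2}.
$$
Multiplying by $\sqrt{2/(Tf_\theta(\omega_k))}$ gives $\eta_k$, and (8) follows.
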